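# Affine Rank Minimization near the Dimension Count via Second-Order Descent for Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for affine rank minimization usually assume a planted matrix and more measurements than it has degrees of freedom. We study the problem without a planted matrix, for $\ell$ real Gaussian measurements of $n\times m$ matrices, with $n\le m$ large. For a fixed nonzero right-hand side, rank $r$ is almost surely out of reach if $\ell$ exceeds $d=r(n+m-r)$. We prove that, for $r\le n/2$ and with high probability, a second-order descent converges to a solution of rank at most $r$ as soon as $\ell\le d-C(\sqrt d+d/n)$. It needs polynomially many matrix decompositions per digit of accuracy. For $\ell\le c\,nm$, the minimal rank is therefore attained up to an additive one, and exactly for all but a fraction $O(\sqrt{r/n})$ of the values of $\ell$. If the margin is enlarged by a logarithmic factor, the operator is open and surjective on the matrices of rank at most $r$. The truncated log-det function then has no spurious local minimizer, for any right-hand side and any smoothing parameter. In contrast, the untruncated log-det function has local minimizers of excessive rank for some right-hand sides.

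**Keywords:** affine rank minimization, average-case complexity, non-convex optimization, spurious local minima, log-det function

## 1. Introduction

For a linear operator $\mathcal L:\mathbb R^{n\times m}\to\mathbb R^\ell$, $n\le m$, and a vector $y\in\mathbb R^\ell$, affine rank minimization (ARM) asks for a matrix that attains

$$r^*:=\min\{\operatorname{rank}(X)\mid \mathcal L(X)=y\}. \tag{1}$$

The problem is NP-hard (Buss et al., 1999). Krämer (2025) argues that it should be studied separately from the recovery of a ground truth. He proves that accumulation points, for $\gamma\searrow0$, of global minimizers of

$$f_\gamma(X):=\sum_{j=1}^n\log(\sigma_j(X)^2+\gamma)$$

on $\mathcal L^{-1}(y)$ solve (1). He asks when local minima obstruct this approach, and leaves open when a global minimizer can actually be found.

We address these questions for *Gaussian operators* $\mathcal L(X)=(\langle L_i,X\rangle)_{i=1}^\ell$, where the matrices $L_i$ have independent standard normal entries.

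### 1.1 The Dimension Count

The variety $\mathcal V_{\le r}$ of matrices of rank at most $r$ has dimension $d_r:=r(n+m-r)$. Counting parameters suggests that $r^*$ should equal

$$r_0:=\min\{r\mid d_r\ge\ell\}.$$

For fixed $y\ne0$, this is almost surely a lower bound. Over the reals, however, the count provides neither a solution nor an algorithm.

Two obvious methods miss it. Fixing a column space and solving a linear system gives rank $\lceil\ell/m\rceil$, about $2r_0$ for square matrices with $n\ll\ell\ll n^2$. In the same regime, nuclear norm minimization is off by an unbounded factor (Proposition 9).

We show that rank $r_0+1$ can be reached in polynomial time whenever $\ell\le c\,nm$. If $\ell\ll nm$, then rank $r_0$ can be reached for most values of $\ell$ (Theorem 1 and Corollary 2).

### 1.2 Algorithmic Approach and Local Minima

The method reduces $\|\mathcal L(X)-y\|$ on $\mathcal V_{\le r}$. When the gradient is nearly zero, it moves along a tangent direction in the kernel of $\mathcal L$ and uses the curvature of the variety. There are at least $d_r-\ell$ independent directions of this kind. The main work is to show that a surplus of lower order than $d_r$ always leaves a direction of descent, however ill-conditioned $X$ may be.

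The result also identifies which part of $f_\gamma$ is responsible for obstructive local minima. Once the $r$ leading singular values are removed from the sum, every local minimizer has rank at most $r$, under the hypotheses of Corollary 3. With these terms present, limits of local minimizers can exceed the minimal rank by a constant factor (Proposition 8).

### 1.3 Related Approaches

#### 1.3.1 Matrix Recovery

Nuclear norm minimization (Recht et al., 2010), local search (Bhojanapalli et al., 2016; Ge et al., 2017) and Gauss–Newton iterations (Wu et al., 2026) recover a planted matrix once $\ell$ is at least a sufficiently large multiple of $d_r$. Xin and Wipf (2014) and Romanov and Gavish (2018) report recovery close to $\ell=d_r$. Log-det minimization and reweighted least squares are treated by Fazel et al. (2003), Mohan and Fazel (2012) and Kümmerle et al. (2026), and truncated objectives by Hu et al. (2013). Our regime is $\ell<d_r$, where rank-$r$ matrices are generically not identifiable and recovery guarantees do not apply.

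#### 1.3.2 Typical Ranks and Overparametrization

A real problem can have several typical ranks, and the general upper bound is twice the generic one (Blekherman and Teitler, 2015; Bernstein et al., 2020). For semidefinite programs, Boumal et al. (2020) exclude spurious local minima of factorizations, under smoothness and genericity assumptions, from rank about $\sqrt{2\ell}$ on. The ranks considered here are of order $\ell/m$.

#### 1.3.3 Random Real Polynomial Systems

The closest work is by Montanari and Subag (2024). They approximately solve $D-O(\sqrt{D\log D})$ rotation-invariant Gaussian polynomial equations on the sphere in $\mathbb R^D$. We take from them the idea of seeking negative curvature in the kernel of the Jacobian, with a failure probability small enough for a union bound. Comparing the negative index of a Hessian with the corank of a Jacobian is a classical route to openness (Agrachev and Sachkov, 2004, Chapter 20).

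Here the domain is singular and unbounded, and the restricted Hessian is not a Gaussian orthogonal matrix. The new ingredients are:

- an indefiniteness estimate that is uniform in the conditioning (Lemma 5);
- the use of curves in $\mathcal V_{\le r}$ that $\mathcal L$ maps onto straight rays;
- a covering argument that avoids the logarithm for fixed $y$.

### 1.4 Organization and Notation

Section 2 states the main theorem and its consequences. Section 3 derives the algorithm and proves the theorem. Section 4 contains the negative results. The lemmas are proved in Appendix A.

We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the spectral norm. The letters $c,C$ denote positive absolute constants that may change from line to line. Running times refer to real arithmetic, with singular value and symmetric eigenvalue decompositions as primitives.

## 2. Rank Minimization near the Dimension Count

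Throughout Sections 2 and 3, $\mathcal L$ is Gaussian and

$$1\le r\le n/2,\qquad d:=d_r,\qquad 1\le\ell<d,\qquad k:=d-\ell,\qquad h:=\min\{k,n\}.$$

We call $k$ the *surplus*. Note that $rm\le d\le 2rm$ and $d\le\frac34nm$. For a large absolute constant $C_0$, we consider the conditions

$$kh\ge C_0\,d, \tag{2}$$

$$kh\ge C_0\,d\log d. \tag{3}$$

Condition (2) holds if $k\ge\sqrt{C_0d}+C_0d/n$. For bounded aspect ratio $m/n$, this is a surplus of order $\sqrt d$. Condition (3) implies (2), and (2) implies $h\ge C_0$. We may thus assume that $h,k,n,m,d$ exceed any given absolute constant.

### 2.1 Main Theorem

Algorithm 1 is stated in Section 3.2. Each of its steps consists of a fixed number of matrix decompositions of polynomial size.

**Theorem 1.** *There are absolute constants $C_0,c_0>0$ with the following properties.*

*(i) Assume (2) and fix $y\in\mathbb R^\ell$. With probability at least $1-e^{-c_0d}$, for every starting value $X^{(0)}\in\mathcal V_{\le r}$, the iterates of Algorithm 1 remain in $\mathcal V_{\le r}$ and converge to some $X^*\in\mathcal V_{\le r}\cap\mathcal L^{-1}(y)$. The residuals $\rho_i:=\|\mathcal L(X^{(i)})-y\|$ satisfy*

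$$\rho_i\le e^{-i/d^{18}}\rho_0,\qquad \sum_{j\ge i}\|X^{(j+1)}-X^{(j)}\|\le d^{13}\sqrt{\rho_i\|X^{(i)}\|}+d^{26}\rho_i. \tag{4}$$

*(ii) Assume (3). With probability at least $1-e^{-c_0d}$, these conclusions hold for all $y\in\mathbb R^\ell$ simultaneously. In particular, $\mathcal L:\mathcal V_{\le r}\to\mathbb R^\ell$ is surjective and open.*

For $X^{(0)}=0$, (4) bounds all iterates by $d^{26}\|y\|$, so they cannot escape to infinity. It also shows that $O(d^{18}\log(d/\delta))$ steps suffice to come within distance $\delta\|y\|$ of the exact solution $X^*$. We have not optimized the exponents.

### 2.2 Attaining the Minimal Rank

**Corollary 2.** *Let $n\ge C$, $\ell\le nm/3$, and fix $y\neq0$. Almost surely, $r^*\ge r_0$. With probability at least $1-e^{-cm}$, Algorithm 1 converges at the rate (4) to a solution of rank at most $r$ in each of the following cases:*

1. *$r=r_0+\lceil C_0\rceil$.*
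2. *$r=r_0+1$, provided that $\ell\le c\,nm$.*
3. *$r=r_0$, provided that (2) holds for this rank. The limit is then an exact solution of (1).*

*Among the values $\ell\in(d_{r-1},d_r]$, condition (2) excludes at most a fraction $C\sqrt{r/n}$.*

**Proof** The set $\mathcal L(\mathcal V_{\le r_0-1})$ is a semialgebraic cone of dimension less than $\ell$, so it meets the unit sphere in a null set. The law of $\mathcal L$ is invariant under orthogonal transformations of $\mathbb R^\ell$. Hence this cone almost surely misses $y$.

We have $r_0\le\ell/m+1$, so $r\le n/2$ in all three cases. For such ranks, $d_r-d_{r-1}=n+m-2r+1>m$. If $r=r_0+j$ with $j\ge1$, then $k\ge jm$ and $kh\ge jnm$. Since $d\le2rm$, condition (2) holds whenever $j\ge2C_0r/n$. Theorem 1 now gives the first two cases, and it gives the third directly.

Finally, (2) excludes at most $\sqrt{C_0d}+C_0d/n+1\le Cm\sqrt{r/n}$ values of $\ell$, out of more than $m$. ∎

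### 2.3 Truncated Log-Det Functions

Openness allows all trailing singular values of a feasible matrix to be reduced at once.

**Corollary 3.** *Assume (3). On the event of Theorem 1(ii), the following holds for every $y$ and every strictly increasing $\varphi:[0,\infty)\to\mathbb R$. All local minimizers of*

$$X\mapsto\sum_{j>r}\varphi(\sigma_j(X))$$

*on $\mathcal L^{-1}(y)$ have rank at most $r$, and are therefore global minimizers. This includes $\varphi(\sigma)=\log(\sigma^2+\gamma)$ for every $\gamma>0$, and $\varphi(\sigma)=\sigma^p$ for every $p>0$.*

**Proof** Let $X\in\mathcal L^{-1}(y)$ have rank greater than $r$. Write $X=X_r+E$, where $X_r$ is a best rank-$r$ approximation. For $t\in(0,1)$, apply Theorem 1(ii) with starting value $X_r$ and right-hand side $\mathcal L(X_r+tE)$. It gives $Y_t\in\mathcal V_{\le r}$ with these measurements, and $Y_t\to X_r$ as $t\searrow0$ by (4).

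The matrices $X_t:=Y_t+(1-t)E$ are feasible and converge to $X$. Weyl's inequality gives $\sigma_{r+j}(X_t)\le(1-t)\sigma_{r+j}(X)$ for all $j\ge1$. Thus $X$ is not a local minimizer. ∎

## 3. Second-Order Descent

### 3.1 Curves with Straight Images

Let $X=U\Sigma V^T$ have rank $r$, with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. The tangent space $T=T(U,V)$ has dimension $d$, and its orthogonal projection is

$$P_TZ=Z-(I-UU^T)Z(I-VV^T).$$

After completing $U,V$ to orthonormal bases, we write $Z_{11},Z_{12},Z_{21},Z_{22}$ for the blocks of $Z$. Then $T=\{Z\mid Z_{22}=0\}$. Define

$$K:=\sigma_r\Sigma^{-1},\qquad W(\Delta):=(I-UU^T)\Delta VKU^T\Delta\qquad(\Delta\in T).$$

The matrix $K$ is diagonal, with entries in $[0,1]$ and $K_{rr}=1$. Hence $\|W(\Delta)\|\le\|\Delta\|^2$. For $\tau\ge0$ and $t=\sqrt{\tau\sigma_r}$, multiplying out shows that

$$X+t\Delta+\tau W(\Delta)=\big(X+t(I-UU^T)\Delta\big)\,V\Sigma^{-1}U^T\,(X+t\Delta)\in\mathcal V_{\le r}. \tag{5}$$

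If $\mathcal L(\Delta)=0$, the image of this curve is the ray $\mathcal L(X)+\tau\mathcal L(W(\Delta))$. There is no remainder term, so a small value of $\sigma_r$ does not restrict the step size.

### 3.2 Summarized Algorithm

**Algorithm 1** (second-order descent on $\mathcal V_{\le r}$). Set $\varepsilon:=d^{-8}$ and choose $X^{(0)}\in\mathcal V_{\le r}$. For $i=0,1,\dots$ and $X:=X^{(i)}$:

1. Set $\rho:=\|\mathcal L(X)-y\|$. If $\rho=0$, keep $X$ from now on. Otherwise set $u:=(\mathcal L(X)-y)/\rho$ and $G:=\mathcal L^*(u)$.
2. Choose $\Delta$ and $W$ as follows.
   - (a) If $\operatorname{rank}(X)<r$, set $\Delta:=0$ and $W:=-ab^T$, where $a,b$ are leading singular vectors of $G$.
   - (b) If $\operatorname{rank}(X)=r$ and $\|P_TG\|>\varepsilon$, set $\Delta:=0$ and $W:=-Z/\|Z\|$. Here $Z$ is whichever of $UU^TG$ and $GVV^T$ has the larger norm.
   - (c) Otherwise, let $\Delta$ minimize the quadratic form $\langle G,W(\Delta)\rangle$ on the unit sphere of $T\cap\ker\mathcal L$, and set $W:=W(\Delta)$.
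3. Set $\tau:=\varepsilon\rho/(72d)$ and $X^{(i+1)}:=X+\sqrt{\tau\sigma_r(X)}\,\Delta+\tau W$.

### 3.3 Existence of Descent Directions

We need three lemmas. The second is the central one: it assumes nothing about the spread of the singular values of $M$.

**Lemma 4.** *Let $Z$ be an $a\times b$ standard Gaussian matrix, $a\le b$. With probability at least $1-e^{-cab}$, we have $\sigma_{\lceil a/20\rceil}(Z)\ge\sqrt b/4$.*

**Lemma 5.** *Let $E=E_0\oplus E_1\oplus E_2$ be an orthogonal sum of Euclidean spaces, and let $C\le a\le k\le\dim E\le d$. Let $M:E_1\to E_2$ be linear with $\sigma_a(M)\ge1$. With probability at least $1-3e^{-cak}$, a uniformly random $k$-dimensional subspace of $E$ contains a subspace of dimension at least $a/2000$ on which*

$$\langle x_2,Mx_1\rangle\le-d^{-3}\|x\|^2,\qquad x=x_0+x_1+x_2.$$

**Lemma 6.** *Assume (2), and set $\kappa:=\lceil h/200000\rceil$. With probability at least $1-e^{-cd}$, the following hold.*

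*(a) $\|\mathcal L\|_{\rm op}\le3d$, and $\|\mathcal L(Z)\|\le6\sqrt d\,\|Z\|$ whenever $\operatorname{rank}(Z)\le4r$.*

*(b) $\sigma_{\lceil n/100\rceil}(\mathcal L^*(u))\ge2$ for all unit vectors $u\in\mathbb R^\ell$.*

*(c) For every $T=T(U,V)$, fewer than $\kappa$ of the $\ell$ singular values of $\mathcal L\circ P_T$ are below $d^{-3}$.*

**Proposition 7.** *Assume (2) and fix $y$. With probability at least $1-e^{-cd}$, the conclusions of Lemma 6 hold, and at every $X\in\mathcal V_{\le r}$ with $\mathcal L(X)\ne y$, Algorithm 1 selects $W$ with*

$$\langle G,W\rangle\le-\varepsilon/2.$$

*Under (3), this holds with the same probability for all $y$ simultaneously.*

**Proof** In case (a), Lemma 6(b) gives $\langle G,W\rangle=-\sigma_1(G)\le-2$. In case (b), $\langle G,W\rangle=-\|Z\|\le-\|P_TG\|/\sqrt2\le-\varepsilon/2$. It remains to treat case (c).

*Step 1: a net.* Let $\Theta$ be the set of tuples $\theta=(U,V,K,s,u,z)$ in which

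- $U\in\mathbb R^{n\times r}$ and $V\in\mathbb R^{m\times r}$ have orthonormal columns;
- $K$ is diagonal, with entries in $[0,1]$ and $K_{rr}=1$;
- $s\in\mathbb R^r$ and $u\in\mathbb R^\ell$ are unit vectors, and $z\in\mathbb R^\ell$ satisfies $\|z\|\le1$.

The distance between two tuples is the largest distance between their components, in the spectral norm for matrices.

Fix a unit vector $w$ with $y\in\mathbb Rw$. Let $\Theta_y$ consist of the tuples with $\dim\operatorname{span}(w,u,z)\le2$. In such a tuple,

$$u=\alpha_1w+\alpha_2v,\qquad z=\alpha_3w+\alpha_4v$$

for some $\|v\|\le1$ and $\alpha\in[-1,1]^4$.

The orthonormal $n\times r$ frames admit an $\varepsilon$-net of size $(C/\varepsilon)^{nr-r(r+1)/2}$ in the spectral norm. This follows from the bounds $(C/\varepsilon)^{r(n-r)}$ for the Grassmannian and $(C/\varepsilon)^{r(r-1)/2}$ for the orthogonal group (Szarek, 1998). The exponents for $U$ and $V$ add up to $d-r$, and $K,s$ contribute at most $2r$. Thus $\Theta_y$ and $\Theta$ contain deterministic $\varepsilon$-nets of sizes at most

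$$(C/\varepsilon)^{d+r+\ell+4}\qquad\text{and}\qquad(C/\varepsilon)^{d+r+2\ell}, \tag{6}$$

respectively.

*Step 2: a single net point.* Fix $\theta_0=(U_0,V_0,K_0,s_0,u_0,z_0)$ and set

$$T_0:=T(U_0,V_0),\quad \hat X_0:=U_0\operatorname{diag}(s_0)V_0^T,\quad G_0:=\mathcal L^*(u_0),\quad \mathcal L':=P_{u_0^\perp}\circ\mathcal L.$$

Let $E:=T_0\cap\hat X_0^\perp$ and $N_0:=E\cap\ker\mathcal L'$. The three Gaussian objects $G_0$, $\mathcal L'(\hat X_0)$ and $\mathcal L'|_E$ are independent. Hence $N_0$ is a uniformly random subspace of $E$, of dimension $(d-1)-(\ell-1)=k$, and it is independent of the first two.

Using the blocks determined by $U_0,V_0$, define

$$q_0(\Delta):=\langle (G_0)_{22},\Delta_{21}K_0\Delta_{12}\rangle=\langle\Delta_{21},M\Delta_{12}\rangle,\qquad M\Delta_{12}:=(G_0)_{22}\Delta_{12}^TK_0.$$

Call $\theta_0$ *active* if

$$\|P_{T_0}G_0\|\le31\varepsilon\sqrt d,\qquad \|\mathcal L'(\hat X_0)-6\sqrt d\,P_{u_0^\perp}z_0\|\le24\varepsilon\sqrt d,\qquad \sigma_{\lceil n/100\rceil}((G_0)_{22})\ge1. \tag{7}$$

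Call it *good* if $N_0$ contains a $\kappa$-dimensional subspace on which $q_0(\Delta)\le-d^{-3}\|\Delta\|^2$.

For a standard Gaussian vector $g\in\mathbb R^j$ and any $b\in\mathbb R^j$,

$$\mathbb P(\|g-b\|\le\varepsilon t)\le e^{t^2/2}\,\mathbb E\,e^{-\|g-b\|^2/(2\varepsilon^2)}\le e^{t^2/2}\varepsilon^j.$$

The first two conditions in (7) involve $d$ and $\ell-1$ independent coordinates. So $\theta_0$ is active with probability at most $e^{Cd}\varepsilon^{d+\ell-1}$.

Now condition on $G_0$ and $\mathcal L'(\hat X_0)$, and suppose that $\theta_0$ is active. Since $(K_0)_{rr}=1$, the singular values of $M$ include those of $(G_0)_{22}$. Lemma 5 applies with $a=\min\{k,\lceil n/100\rceil\}\ge h/100$, taking the two off-diagonal blocks as $E_1$ and $E_2$. Therefore

$$\mathbb P(\theta_0\text{ is active and not good})\le e^{Cd}\varepsilon^{d+\ell-1}e^{-ckh}. \tag{8}$$

*Step 3: the union bound.* Multiply (8) by (6). For $\Theta_y$, nearly all powers of $\varepsilon$ cancel, leaving $e^{Cd}\varepsilon^{-r-5}e^{-ckh}$. Since $rm\le d\le m^2$, we have $(r+5)\log(1/\varepsilon)\le Cd$. The product is thus at most $e^{Cd-ckh}$. For $\Theta$, it is at most $e^{Cd\log d-ckh}$.

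Under (2) and (3), respectively, both bounds are at most $e^{-d}$ if $C_0$ is large. From now on, assume that every active net point is good and that the conclusions of Lemma 6 hold.

*Step 4: a nearby net point is active.* Let $X=U\Sigma V^T$ fall under case (c), and take $K$ and $u$ from the algorithm. Write $\hat X:=X/\|X\|=U\operatorname{diag}(s)V^T$ and $z:=\mathcal L(\hat X)/(6\sqrt d)$. The resulting tuple lies in $\Theta$. It also lies in $\Theta_y$, because $\mathcal L(X)=y+\rho u$.

Let $\theta_0$ be a net point within distance $\varepsilon$. Then $\|P_T-P_{T_0}\|_{\rm op}\le4\varepsilon$ and $\|\hat X-\hat X_0\|\le3\varepsilon$. The matrix $\hat X-\hat X_0$ has rank at most $4r$, as do all matrices in the ranges of $P_{T_0}$ and $P_T-P_{T_0}$. Lemma 6(a) and duality give

$$\|P_{T_0}G_0\|\le\|P_{T_0}\mathcal L^*(u_0-u)\|+\|(P_{T_0}-P_T)G\|+\|P_TG\|\le(6+24+1)\varepsilon\sqrt d$$

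and

$$\|\mathcal L(\hat X_0)-6\sqrt d\,z_0\|\le(18+6)\varepsilon\sqrt d.$$

The last condition in (7) follows from Lemma 6(b), since $\|P_{T_0}G_0\|\le1$. Thus $\theta_0$ is active, and hence good. Let $N_1\subset N_0$ be the corresponding $\kappa$-dimensional subspace.

*Step 5: passing to the exact kernel.* By Lemma 6(c), there is a unit vector $\Delta_0\in N_1$ such that $\mathcal L(P_T\Delta_0)$ is orthogonal to all left singular vectors of $\mathcal L\circ P_T$ with singular value below $d^{-3}$. Since $\mathcal L(\Delta_0)=\langle G_0,\Delta_0\rangle u_0$,

$$\|\mathcal L(P_T\Delta_0)\|\le\|P_{T_0}G_0\|+\|\mathcal L((P_T-P_{T_0})\Delta_0)\|\le55\varepsilon\sqrt d.$$

This vector therefore has a preimage $\Delta_1\in T$ with $\|\Delta_1\|\le55\varepsilon d^{7/2}$. It follows that

$$\Delta:=P_T\Delta_0-\Delta_1\in T\cap\ker\mathcal L,\qquad\|\Delta-\Delta_0\|\le Cd^{-9/2}.$$

In $\langle\mathcal L^*(u),(I-UU^T)\Delta VKU^T\Delta\rangle$, replace $u,U,V,K,\Delta$ by their counterparts with index $0$. All of them have bounded norm and $\|\mathcal L\|_{\rm op}\le3d$, so the value changes by at most $Cd^{-7/2}$. The resulting expression differs from $q_0(\Delta_0)$ by at most $\|P_{T_0}G_0\|$. Hence

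$$\langle G,W(\Delta)\rangle\le-d^{-3}+Cd^{-7/2}\le-d^{-3}/2.$$

As $\|\Delta\|\le2$, the minimum in case (c) is at most $-d^{-3}/8\le-\varepsilon/2$. ∎

### 3.4 Convergence

**Proof of Theorem 1** We work on the event of Proposition 7. The new iterate lies in $\mathcal V_{\le r}$ in all three cases. In case (a), the rank increases by at most one. In case (b), the update stays within the column space or the row space of $X$. Case (c) is (5).

In each case, $\mathcal L(\Delta)=0$, $\|\Delta\|\le1$, $\|W\|\le1$ and $\operatorname{rank}(W)\le r$. Thus

$$\rho_{i+1}^2=\|\rho_iu+\tau_i\mathcal L(W)\|^2\le\rho_i^2-\varepsilon\rho_i\tau_i+36d\tau_i^2=\Big(1-\frac1{144d^{17}}\Big)\rho_i^2.$$

It follows that $\rho_i\le e^{-i/(288d^{17})}\rho_0$, which gives the first bound in (4). Since $d$ is large, it also gives

$$\vartheta:=\sum_{i\ge0}\sqrt{\tau_i}\le\sqrt{\frac{\rho_0}{72d^9}}\,(1+576d^{17})\le d^{13}\sqrt{\rho_0}.$$

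The length of step $i$ is at most $\sqrt{\tau_i\|X^{(i)}\|}+\tau_i$. Therefore $\|X^{(i+1)}\|^{1/2}\le\|X^{(i)}\|^{1/2}+\sqrt{\tau_i}$, and the total length of all steps is at most $\vartheta(\|X^{(0)}\|^{1/2}+\vartheta)$. This is the second bound in (4) for $i=0$. Restarting at $X^{(i)}$ gives it for every $i$.

The iterates thus converge, and their limit lies in the closed set $\mathcal V_{\le r}$ and has residual zero. In part (ii), surjectivity is immediate. Moreover, (4) shows that every vector close to $\mathcal L(X^{(0)})$ has a preimage in $\mathcal V_{\le r}$ close to $X^{(0)}$. This is openness. ∎

## 4. Obstructions

The operator $\mathcal L$ remains Gaussian. We parametrize the matrices of rank $\operatorname{rank}(X)$ near a given $X$ by

$$X(\Delta):=\begin{pmatrix}X_{11}+\Delta_{11}&\Delta_{12}\\ \Delta_{21}&\Delta_{21}(X_{11}+\Delta_{11})^{-1}\Delta_{12}\end{pmatrix},\qquad\Delta\in T. \tag{9}$$

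### 4.1 Local Minima of the Untruncated Log-Det Function

**Proposition 8.** *There is an absolute constant $c_1>0$ with the following property. Let $1\le q\le n/20$ and $(1-c_1)d_q\le\ell\le d_q$. With probability at least $1-Ce^{-cm}$, there are a vector $y$ and a matrix $X\in\mathcal L^{-1}(y)$ of rank $q$ that is a limit of local minimizers of $f_\gamma|_{\mathcal L^{-1}(y)}$ as $\gamma\searrow0$.*

Such limits can be far from optimal. Take $q\ge C$, $n\ge C\log m$ and $\ell=\lceil(1-c_1)d_q\rceil$. The rank $r=\lceil(1-c_1/2)q\rceil$ then has surplus at least $c_1d_q/3$, so (3) holds. By Theorem 1(ii), with high probability the same affine set contains a matrix of rank at most $(1-c_1/3)q$.

**Proof** Let $G:=L_1$, with singular values $g_j$. By Lemma 4 and the usual norm bound, we may assume $\sqrt m/4\le g_q\le g_1\le3\sqrt m$. Let $U,V$ contain the $q$ leading singular vectors of $G$, and set

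$$D:=\operatorname{diag}(g_1,\dots,g_q),\qquad X:=UD^{-1}V^T,\qquad y:=\mathcal L(X),\qquad F(Z):=\sum_{j\le q}\log\sigma_j(Z).$$

With $S:=X_{11}+\Delta_{11}$, the matrix (9) factors as $\binom{I}{\Delta_{21}S^{-1}}\,S\,(I,\ S^{-1}\Delta_{12})$. Expanding the Gram determinants of these factors gives

$$F(X(\Delta))-F(X)-\langle G,X(\Delta)-X\rangle=H(\Delta)+O(\|\Delta\|^3),$$

where

$$H(\Delta):=\tfrac12\|\Delta_{21}D\|^2+\tfrac12\|D\Delta_{12}\|^2-\tfrac12\operatorname{tr}\big((D\Delta_{11})^2\big)-\langle G_{22},\Delta_{21}D\Delta_{12}\rangle.$$

This form satisfies $|H(\Delta)|\le9m\|\Delta\|^2$. Its trace on $T$ is

$$\tfrac12(n+m-2q-1)\sum_{j\le q}g_j^2\ge md_q/64.$$

The space $N:=T\cap\{L_2,\dots,L_\ell\}^\perp$ is uniformly random in $T$, of dimension at most $c_1d_q+1$. By concentration on the sphere, the value of $H$ at a uniform unit vector differs from its mean by more than $m/256$ with probability at most $2e^{-cd_q}$. Apply this to a $1/4$-net of the unit sphere of $N$, of size at most $9^{\dim N}$. For small $c_1$, it shows that $H$ is positive definite on $N$ with probability at least $1-Ce^{-cd_q}$.

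If $X(\Delta)$ is feasible, then $\langle G,X(\Delta)-X\rangle=0$ and $\mathcal L(\Delta)=O(\|\Delta\|^2)$. So $\Delta$ is within distance $O(\|\Delta\|^2)$ of $N$. Hence $X$ is a strict local minimizer of $F$ among the feasible matrices of rank $q$.

Finally,

$$f_\gamma(Z)-(n-q)\log\gamma\ge2F(Z)+\log\big(1+\sigma_{q+1}(Z)^2/\gamma\big),$$

and at $Z=X$ the left side tends to $2F(X)$. Consider a sufficiently small sphere around $X$ in $\mathcal L^{-1}(y)$. By compactness, there is $\delta>0$ such that each of its points has $F(Z)\ge F(X)+\delta$ or $\sigma_{q+1}(Z)\ge\delta$. For small $\gamma$, the function $f_\gamma$ therefore exceeds $f_\gamma(X)$ on the whole sphere, and has a local minimizer inside it. The radius can be taken arbitrarily small. ∎

### 4.2 Comparison to Nuclear Norm Minimization

**Proposition 9.** *Let $m=n\to\infty$ and $n\le\ell=o(n^2)$, and let $y\ne0$ be deterministic. For every fixed $b>0$, with probability tending to one, all nuclear norm minimizers on $\mathcal L^{-1}(y)$ have rank greater than $b\ell/n$. In contrast, $r^*\le\lceil\ell/n\rceil$ almost surely.*

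**Proof** The bound on $r^*$ follows by fixing a column space. By scaling and rotation invariance, we may take $y$ standard Gaussian and independent of $\mathcal L$. Let $\nu$ be the minimal nuclear norm. We use Gordon's theorem, stated as (G2) in Appendix A, twice.

To bound $\nu$, rotate so that $y=\|y\|e_1$. Let $U,V$ contain the $q:=\lceil4\sqrt\ell\rceil=o(n)$ leading singular vectors of $L_1$. The symmetric $q\times q$ matrices form a space of dimension $D\ge8\ell$. In it, the symmetric parts of $U^TL_iV$, $i\ge2$, span a uniformly random subspace of codimension at least $7D/8$.

The positive semidefinite matrices of unit norm have Gaussian width at most $\sqrt{D/2}$. So this subspace misses them with probability tending to one. By separation, its orthogonal complement then contains some $S\succeq0$, $S\neq0$. A positive multiple of $USV^T$ is feasible, and the quarter-circle law gives

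$$\nu\le\|y\|/\sigma_q(L_1)\le(1+o(1))\sqrt{\ell/(4n)}$$

in probability.

Choose $\delta>0$ so that $\beta:=(4b)^{-1}+(1+\delta)^{-2}>1$. Consider the cone of pairs $(X,s)$ with

$$\operatorname{rank}(X)\le b\ell/n,\qquad\|X\|_*\le s(1+\delta)\sqrt{\ell/(4n)}.$$

Its unit vectors satisfy $1=\|X\|^2+s^2\ge4n\beta\|X\|_*^2/\ell$. Their Gaussian width is thus at most $\sqrt{\ell/\beta}+1$. With probability tending to one, the kernel of the Gaussian map $(X,s)\mapsto\mathcal L(X)-sy$ meets the cone only at zero. A minimizer $X$ of rank at most $b\ell/n$ would give the common point $(X,1)$. ∎

### 4.3 Necessity of a Surplus

**Proposition 10.** *Let $r<n$ and $0\le k=d_r-\ell<r$. Almost surely, there is a vector $y$ for which $\|\mathcal L(X)-y\|$ has a strict local minimizer on $\mathcal V_{\le r}$ with nonzero residual. In particular, $\mathcal L|_{\mathcal V_{\le r}}$ is not open.*

When $r,n,m$ are proportional, Theorem 1(ii) therefore requires a surplus of order at least $\sqrt d$. In that regime, condition (3) is optimal up to a logarithmic factor.

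**Proof** Let $U$ consist of the first $r$ coordinate vectors, and let $\mathcal L_U$ be the restriction of $\mathcal L$ to matrices supported on the first $r$ rows. Since $\ell>rm$, we can draw a uniform unit vector $u$ orthogonal to the image of $\mathcal L_U$.

The matrix $G:=\mathcal L^*(u)$ is almost surely nonzero, and $U^TG=0$. Choose an orthonormal $m\times r$ frame $V$, depending only on $G$, with $GV=0$. For $T=T(U,V)$, we have $P_TG=0$. Hence $N:=T\cap\ker\mathcal L$ is the kernel of $P_{u^\perp}\circ\mathcal L|_T$.

Given $u$ and $G$, this map has a density. Indeed, $\mathcal L_U$ has a Wishart Gram matrix independent of $u$, and its conditional law is invariant under orthogonal transformations of $u^\perp$. On the remaining rows, the components of $\mathcal L$ along $u$ and $u^\perp$ are Gaussian, independent of each other and of $\mathcal L_U$. Thus $N$ almost surely has dimension $k+1$ and avoids any prescribed proper subvariety of the Grassmannian.

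For arbitrary $K\in\mathbb R^{r\times r}$, set $q_K(\Delta):=\langle G_{22},\Delta_{21}K\Delta_{12}\rangle$. We claim that $K\mapsto q_K|_N$ is almost surely onto the quadratic forms on $N$. Surjectivity is a Zariski-open condition on $N$, so one example suffices. Choose $\alpha,\beta$ with $\alpha^TG_{22}\beta=1$, and take the subspace

$$\Delta_{11}=0,\qquad\Delta_{21}=\alpha x^T,\qquad\Delta_{12}=x\beta^T,\qquad x\in\mathbb R^{k+1}\subset\mathbb R^r.$$

On it, $q_K=x^TKx$, which proves the claim.

We can therefore choose an invertible $K$ such that $q_K$ is positive definite on $N$. Set $X:=UK^{-1}V^T$ and $y:=\mathcal L(X)-tu$. In the chart (9),

$$\|\mathcal L(X(\Delta))-y\|^2=t^2+\|\mathcal L(\Delta)\|^2+2t\,q_K(\Delta)+O(\|\Delta\|^3).$$

For small $t>0$, the quadratic part is positive definite on $T$. ∎

## 5. Conclusions and Outlook

For Gaussian operators with $\ell\le c\,nm$ and a fixed right-hand side, ARM can be solved in polynomial time up to one unit of rank, with high probability and without a planted matrix. The solution is exact unless $\ell$ lies in a short window below one of the dimensions $d_r$. Under condition (3), truncating the log-det function removes all of its spurious local minima.

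We have not determined the minimal rank inside these windows. Proposition 10 shows that openness fails in part of them, but it does not rule out other algorithms. Like Proposition 8, it uses a right-hand side that depends on $\mathcal L$. Our constants are too large to cover the small instances tested by Krämer (2025), and we make no claim about the trajectories of reweighted least squares. Sampling operators and tensor formats also remain open.

## Appendix A. Proofs of the Lemmas

We use the following standard facts (Gordon, 1988; Davidson and Szarek, 2001; Vershynin, 2018).

**(G1)** A $1$-Lipschitz function of a standard Gaussian vector has variance at most one. It deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2}$. An $a\times b$ standard Gaussian matrix, $a\le b$, satisfies

$$\sqrt b-\sqrt a\le\mathbb E\sigma_a\le\mathbb E\sigma_1\le\sqrt b+\sqrt a.$$

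**(G2)** Let $S$ be a closed subset of the unit sphere, with Gaussian width $w(S):=\mathbb E\max_{x\in S}\langle g,x\rangle$. A standard Gaussian matrix $\Gamma$ with $j$ rows satisfies $\mathbb E\max_{x\in S}\|\Gamma x\|\le\sqrt j+w(S)$. If $w(S)<\sqrt{j-1}$, a uniformly random subspace of codimension $j$ meets $S$ with probability at most $\exp(-(\sqrt{j-1}-w(S))^2/2)$.

By (G1), the unit-norm matrices in $\mathcal V_{\le j}$ have width at most $2\sqrt{jm}$.

**Proof of Lemma 4** Let $p:=\lceil a/20\rceil$, and let $F(Z)$ be the distance from $Z$ to the matrices of rank less than $p$. This function is $1$-Lipschitz, and $F\ge\|Z\|-\sqrt{p-1}\,\|Z\|_{\rm op}$. Thus

$$\mathbb EF\ge\big(\sqrt{2/\pi}-2/\sqrt{20}\big)\sqrt{ab}\ge\sqrt{ab}/3.$$

By (G1), $F\ge\sqrt{ab}/4$ with the stated probability. The claim follows from $F^2\le a\,\sigma_p(Z)^2$. ∎

**Proof of Lemma 5** Represent the random subspace as the range of a standard Gaussian map $Z:\mathbb R^k\to E$, with components $Z_0,Z_1,Z_2$. Outside an event of probability $e^{-d^2/2}$, we have $\|Z\|_{\rm op}\le3d$.

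Let $s_1\ge\dots\ge s_k\ge0$ be the singular values of $MZ_1$, padded with zeros if necessary. Set $S:=\operatorname{diag}(s_i)$ and $p:=\lceil a/20\rceil\le k/10$. Since $\sigma_a(M)\ge1$, we have $Z_1^TM^TMZ_1\succeq Z'^TZ'$ for an $a\times k$ standard Gaussian matrix $Z'$. By Lemma 4, $s_p\ge1$ outside an event of probability $e^{-cak}$.

Condition on such a $Z_1$, and use the right singular vectors of $MZ_1$ as the basis of $\mathbb R^k$. By rotation invariance of $Z_2$,

$$\langle Z_2x,MZ_1x\rangle=x^T\Gamma Sx$$

for a $k\times k$ standard Gaussian matrix $\Gamma$. Its columns with $s_i=0$ are filled in independently.

We next remove the dependence on the spread of the $s_i$. Define the diagonal contractions

$$D_1:=\operatorname{diag}\big(s_p/\max\{s_i,s_p\}\big),\qquad D_2:=\operatorname{diag}\big(s_i/\max\{s_i,s_p\}\big).$$

Then $D_1$ is invertible and $SD_1=s_pD_2$. Substituting $x=D_1v$ gives

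$$x^T\Gamma Sx=s_p\,v^THv,\qquad H:=\tfrac12(D_1\Gamma D_2+D_2\Gamma^TD_1).$$

The map $\Gamma\mapsto H$ is $1$-Lipschitz. For $i\le p<j$, the entry $H_{ji}$ contains the term $\Gamma_{ji}/2$. Hence $\mathbb E\|H\|^2\ge p(k-p)/2\ge0.45\,pk$.

As $H$ and $-H$ have the same law, the negative part $H_-$ satisfies $\mathbb E\|H_-\|^2\ge0.225\,pk$. The variance bound in (G1) then gives $\mathbb E\|H_-\|\ge0.45\sqrt{pk}$.

Let $\lambda_1\le\dots\le\lambda_k$ be the eigenvalues of $H$, and set

$$b:=\lceil p/100\rceil,\qquad F:=\Big(\sum_{i\ge b}\min\{\lambda_i,0\}^2\Big)^{1/2}.$$

By the Hoffman–Wielandt inequality, $F$ is a $1$-Lipschitz function of $\Gamma$. Moreover, $F\ge\|H_-\|-\sqrt{b-1}\,\|\Gamma\|_{\rm op}$, so

$$\mathbb EF\ge(0.45-0.2)\sqrt{pk}=\sqrt{pk}/4.$$

Thus $F\ge\sqrt{pk}/8$ outside an event of probability $e^{-pk/128}$. In that case, $\lambda_b\le-\sqrt p/8\le-1$.

For $v$ in the span of the $b\ge a/2000$ lowest eigenvectors, and $x=D_1v$, we obtain

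$$\langle Z_2x,MZ_1x\rangle\le-\|v\|^2\le-\|x\|^2\le-d^{-3}\|Zx\|^2.$$

Since $ZD_1$ is almost surely injective, the image of this span is the required subspace. ∎

**Proof of Lemma 6** (a) By (G1), $\|\mathcal L\|_{\rm op}\le3\sqrt{nm}\le3d$ outside an event of probability $e^{-nm/2}$. By (G2), the maximum of $\|\mathcal L(Z)\|$ over unit matrices of rank at most $4r$ has mean at most $\sqrt\ell+4\sqrt{rm}\le5\sqrt d$. It exceeds $6\sqrt d$ with probability at most $e^{-d/2}$.

(b) Set $j:=\lceil n/100\rceil$. The unit matrices within distance $1/10$ of $\mathcal V_{\le j-1}$ have width at most

$$2\sqrt{(j-1)m}+\sqrt{nm}/10\le0.3\sqrt{nm}.$$

The range of $\mathcal L^*$ is uniformly random, with codimension at least $nm/4$. By (G2), it misses this set with probability at least $1-e^{-cnm}$.

By (G1) and $\ell\le\frac34nm$, we also have $\|\mathcal L^*(u)\|\ge\sqrt{nm}/10$ for all unit $u$, with probability at least $1-e^{-cnm}$. Together these give

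$$n\,\sigma_j(\mathcal L^*(u))^2\ge\sum_{i\ge j}\sigma_i(\mathcal L^*(u))^2\ge10^{-4}nm.$$

This proves the claim, as $m$ is large.

(c) We may assume $\kappa\le\ell$. For fixed $T$, the map $\mathcal L|_T$ is an $\ell\times d$ standard Gaussian matrix $\Gamma$. Suppose that it has $\kappa$ singular values of size at most $\eta:=2d^{-3}$. Then $\|\Gamma^Tv\|\le\eta\|v\|$ on a $\kappa$-dimensional subspace of $\mathbb R^\ell$.

In a basis matrix of this subspace, select a $\kappa\times\kappa$ minor of largest modulus, with row set $I$. By Cramer's rule, the subspace has a basis that equals the identity on $I$ and has all entries bounded by one. Each row of $\Gamma$ indexed by $I$ is therefore within distance $\eta\sqrt\ell$ of the span of the rows outside $I$.

That span has codimension at least $k$. Conditioning on it and summing over $I$ bounds the probability by

$$\ell^\kappa(\eta\sqrt\ell)^{\kappa k}\le d^{-\kappa k}.$$

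The pairs $(U,V)$ have a $d^{-5}$-net in the spectral norm, of size at most $(3d^5)^{r(n+m)}\le d^{12d}$. On the event in (a), passing to a nearest net point changes $\mathcal L\circ P_T$ by at most $12d^{-4}\le d^{-3}$ in the spectral norm. So the probability that (a) holds and (c) fails is at most $d^{12d-\kappa k}$. By (2), this is at most $e^{-d}$ if $C_0$ is large. ∎
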